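# A Short Proof of the Verification Theorem for Optimal Cash Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cash transfer programmes aim to keep households out of poverty at the lowest possible cost. Azcue, Constantinescu, Flores-Contró and Muler (2025) express this aim as a singular control problem in which capital grows at a rate proportional to its excess over the poverty line, suffers i.i.d. proportional losses at Poisson times, and receives transfers discounted at a positive rate. Their verification theorem states that a family of strategies is optimal if its cost is a locally Lipschitz, non-increasing viscosity supersolution of the Hamilton–Jacobi–Bellman (HJB) equation and vanishes at infinity. We give a short proof, which needs the supersolution to be only bounded and continuous. Between losses, the sum of the capital and the supersolution evaluated at the capital is a monotone function of time. Lebesgue's inequality for monotone functions therefore replaces the smooth approximate supersolutions, the change of variables formula and the localisation of the original proof. As an application, we show that a threshold strategy is always optimal in this model.

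***Keywords—*** Cash transfers; proportional losses; singular control; verification theorem; threshold strategies.

## 1 Introduction

A government that has undertaken to keep a household out of poverty must decide when to pay. It can wait until a loss takes the household below the poverty line, or it can pay earlier, so that the household has a surplus to invest. Comparing a few such policies is a matter of computation. Showing that one of them is cheaper than every other policy calls for a verification theorem.

The capital model considered here is due to Kovacevic and Pflug (2011), who studied the probability that a household becomes trapped in poverty. Azcue et al. (2025) add capital injections and minimise their expected discounted cost. They treat the resulting Hamilton–Jacobi–Bellman (HJB) equation in the viscosity sense of Crandall and Lions (1983). Their Theorem 3.1 is the verification theorem on which all their optimality claims rest.

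Their proof, the only one we know of, follows the method developed for dividend problems by Azcue and Muler (2005, 2014). The supersolution is first replaced by smooth functions that satisfy the HJB inequality up to a small error on compact sets. This is their Lemma 3.4, for whose proof they refer to Azcue and Muler (2014). A nearly optimal strategy is then modified to confine the capital to a compact set until a stopping time, which uses a random walk estimate (their Lemma 3.1). Finally, a change of variables formula (their Lemma 3.3) is applied and three successive limits are taken.

This article gives a proof without these steps. For a supersolution $u$, the function $u(x)+x$ is non-decreasing. Between losses the controlled capital $X_t$ is also non-decreasing, since growth and transfers both raise it. Hence $u(X_t)+X_t$ is monotone in $t$, and its increments are at least the integral of its derivative. This one inequality deals with lump sums, continuous transfers and the non-smoothness of $u$ together. An expectation and an integration in time then finish the proof. The argument applies to every bounded continuous supersolution, so it gives the theorem under weaker hypotheses.

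Several ingredients have precedents. Integrating a one-dimensional viscosity inequality is a classical step (Crandall and Lions, 1983; Bardi and Capuzzo-Dolcetta, 1997, Chapter II), and so is replacing the test function by the solution in a non-local term (Soner, 1986). Lemma 3.1 combines the two, and we prove it in full. The idea that a piecewise-deterministic process requires regularity only along its paths is due to Davis (1993). Liu et al. (2017) extend it to functions of finite variation, and Marciniak and Palmowski (2016) give a verification theorem for absolutely continuous candidates in a dividend problem. We use no result from these works. Our contribution is the monotonicity argument that removes the need for a chain rule in the present problem.

Azcue et al. (2025) find that a threshold strategy is optimal in each of their examples, but leave open whether this holds in general. As an application of the theorem, we prove that it holds for all parameters and loss distributions of the model. Here we use the first-jump operator method (Davis, 1993) together with convexity, which plays a similar role in inventory theory (Bellman et al., 1955) and in dividend problems with injections (Kulenko and Schmidli, 2008).

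Section 2 sets out the control problem. Section 3 and Appendix A.1 contain the entire proof of the verification theorem. Section 4, on which that proof does not depend, treats threshold strategies. Section 5 concludes.

## 2 The Stochastic Control Problem

### 2.1 Description of the Model

Fix a poverty line $x^*>0$, a growth rate $r>0$ and a discount rate $\delta>0$. Losses occur at the jump times $\tau_1<\tau_2<\cdots$ of a Poisson process of intensity $\lambda>0$, and we put $\tau_0=0$. The $i$th loss multiplies the capital by $Z_i$. The variables $Z_i$ are i.i.d. with distribution function $G_Z$, take values in $(0,1]$, and are independent of the Poisson process. We write $(\mathcal F_t)_{t\ge0}$ for the completed filtration generated by the pairs $(\tau_i,Z_i)$ with $\tau_i\le t$. At a capital level $x\geq x^*$, the speed of growth is

$$f(x)=r(x-x^*).$$

### 2.2 Admissible Strategies and Their Cost

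A strategy $\pi=(S_t)_{t\geq0}$ is an adapted, non-decreasing, right-continuous process with $S_{0^-}=0$, which records the cumulative transfers. For an initial capital $x\ge0$, the controlled capital is the pathwise solution of

$$X_t=x+\int_0^t r[X_s-x^*]^+\,ds-\sum_{i\ge1:\,\tau_i\le t}(1-Z_i)X_{\tau_i^-}+S_t. \tag{2.1}$$

These are the dynamics used in Lemma 3.3 and Appendix A.2 of Azcue et al. (2025), written in integral form. The strategy is *admissible*, written $\pi\in\Pi_x$, if almost surely $X_t\ge x^*$ for all $t\ge0$. Its cost and the optimal value function are

$$V^\pi(x)=\mathbb E\left[\int_{[0,\infty)}e^{-\delta t}\,dS_t\right],\qquad V(x)=\inf_{\pi\in\Pi_x}V^\pi(x).$$

By Tonelli's theorem,

$$V^\pi(x)=\int_0^\infty\delta e^{-\delta t}\,\mathbb E[S_t]\,dt. \tag{2.2}$$

## 3 The Hamilton–Jacobi–Bellman Equation and the Verification Theorem

A function $u$ given on $[x^*,\infty)$ is always extended by $u(x)=u(x^*)+x^*-x$ for $0\le x<x^*$. Set

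$$\mathcal Ju(x)=\mathbb E[u(xZ_1)],\qquad \mathcal L(u)=fu'-(\lambda+\delta)u+\lambda\mathcal Ju.$$

The HJB equation of the problem is

$$\min\{1+u'(x),\ \mathcal L(u)(x)\}=0. \tag{3.1}$$

**Definition 3.1.** *A continuous function $u:[x^*,\infty)\to\mathbb R$ is a viscosity supersolution of (3.1) if*

$$1+\varphi'(x)\ge0\quad\text{and}\quad\mathcal L(\varphi)(x)\ge0$$

*whenever $x>x^*$ and $\varphi\in C^1[x^*,\infty)$ satisfies $\varphi\ge u$ and $\varphi(x)=u(x)$.*

Every supersolution in the sense of Azcue et al. (2025, Definition 3.1) meets this definition. They require in addition that $u$ be locally Lipschitz.

Given a supersolution $u$, define on $(x^*,\infty)$ the continuous functions

$$H=(\lambda+\delta)u-\lambda\mathcal Ju,\qquad g=\max\{-1,\ H/f\}.$$

For smooth $u$, the two inequalities $1+u'\ge0$ and $\mathcal L(u)\ge0$ say exactly that $u'\ge g$. The next lemma, proved in Appendix A.1, gives the integrated form of this inequality without smoothness.

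**Lemma 3.1.** *If $u$ is a viscosity supersolution of (3.1), then*

$$u(b)-u(a)\ge\int_a^b g(y)\,dy\qquad\text{for }x^*<a<b.$$

*In particular, $w(x):=u(x)+x$ is non-decreasing on $[0,\infty)$.*

We also use two textbook facts.

1. *Lebesgue's inequality* (Royden, 1988, Chapter 5). A non-decreasing function $F:[s,t]\to\mathbb R$ is differentiable almost everywhere, and $F(t)-F(s)\ge\int_s^tF'(\xi)\,d\xi$.

2. *The compensation formula* (Brémaud, 1981, Chapter VIII). If $X$ is adapted and right-continuous with left limits, and $\Phi$ is bounded and Borel, then
$$\mathbb E\Bigg[\sum_{i\ge1:\,\tau_i\le t}\Phi(X_{\tau_i^-},Z_i)\Bigg]=\lambda\,\mathbb E\left[\int_0^t\!\!\int\Phi(X_s,z)\,dG_Z(z)\,ds\right].$$

**Proposition 3.1.** *Every bounded viscosity supersolution $u$ of (3.1) satisfies $u\le V$ on $[0,\infty)$.*

*Proof.* Fix $x\geq 0$ and $\pi\in\Pi_x$. We show that $u(x)\le V^\pi(x)$.

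We may assume that $X_t>x^*$ for all $t$. Indeed, from the initial capital $x+\varepsilon$ the same transfers have the same cost and produce the capital $X_t+\varepsilon e^{rt}\prod_{i\geq1:\,\tau_i\le t}Z_i>x^*$, while $u(x+\varepsilon)\to u(x)$ as $\varepsilon\downarrow0$.

*Between losses.* For $s\le t$ in an interval $[\tau_i,\tau_{i+1})$, equation (2.1) reads

$$X_t-X_s=\int_s^tf(X_\xi)\,d\xi+S_t-S_s. \tag{3.2}$$

Thus $X$ is non-decreasing on this interval and, since $f$ is increasing, $X_{t+h}\ge X_t+hf(X_t)$ for small $h>0$. By Lemma 3.1, the function $F(t)=w(X_t)$ is non-decreasing on the interval, and

$$F(t+h)-F(t)\ \ge\ w\big(X_t+hf(X_t)\big)-w(X_t)\ \ge\ \int_{X_t}^{X_t+hf(X_t)}\big(1+g(y)\big)\,dy.$$

So, wherever $F'$ exists,

$$F'(t)\ge f(X_t)\big(1+g(X_t)\big)\ge f(X_t)+H(X_t).$$

Applying Lebesgue's inequality to $F$ and subtracting (3.2), we obtain

$$\big(u(X_t)+S_t\big)-\big(u(X_s)+S_s\big)\ge\int_s^tH(X_\xi)\,d\xi. \tag{3.3}$$

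*At time zero and at losses.* We have $X_0=x+S_0$ and $X_{\tau_i}=Z_iX_{\tau_i^-}+S_{\tau_i}-S_{\tau_i^-}$ for $i\geq1$. Since $w$ is non-decreasing,

$$u(X_0)+S_0\ge u(x),\qquad u(X_{\tau_i})+S_{\tau_i}-S_{\tau_i^-}\ge u(Z_iX_{\tau_i^-}).$$

Adding these inequalities and (3.3) over the finitely many intervals up to time $t$ gives

$$u(X_t)+S_t\ge u(x)+\int_0^tH(X_s)\,ds+\sum_{i\ge1:\,\tau_i\le t}\Big(u(Z_iX_{\tau_i^-})-u(X_{\tau_i^-})\Big).$$

*Averaging.* Let $m(t)=\mathbb E[u(X_t)]$, which is bounded. By the compensation formula and the identity $H+\lambda(\mathcal Ju-u)=\delta u$,

$$m(t)+\mathbb E[S_t]\ge u(x)+\delta\int_0^tm(s)\,ds.$$

Integrate this against $\delta e^{-\delta t}\,dt$ over $(0,\infty)$. By Fubini's theorem, the two terms containing $m$ both become the finite number $\delta\int_0^\infty e^{-\delta t}m(t)\,dt$, so they cancel. By (2.2), what remains is $V^\pi(x)\ge u(x)$. ∎

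**Theorem 3.1.** *Let $\pi^x\in\Pi_x$ for each $x\ge x^*$, and put $W(x)=V^{\pi^x}(x)$. If $W$ is a bounded viscosity supersolution of (3.1), then $W=V$ on $[x^*,\infty)$, and each $\pi^x$ is optimal. In particular, this holds if $W$ is a non-increasing viscosity supersolution with $\lim_{x\to\infty}W(x)=0$.*

*Proof.* We have $W\ge V$ by the definition of $V$, and $W\le V$ by Proposition 3.1. Under the hypotheses of the last sentence, $0\le W\le W(x^*)$ on $[x^*,\infty)$, so $W$ is bounded. ∎

The last sentence of the statement contains Theorem 3.1 of Azcue et al. (2025).

## 4 Threshold Strategies

We now show that some threshold strategy always satisfies the hypothesis of Theorem 3.1. For a bounded Borel function $v$ on $[0,\infty)$, define

$$\mathcal Av(x)=\mathbb E\Big[e^{-\delta\tau_1}\,v\Big(Z_1\big(x^*+(x-x^*)e^{r\tau_1}\big)\Big)\Big],\qquad x\ge x^*.$$

This is the cost of waiting for the first loss and then paying $v$. The operator is linear, and in the supremum norm

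$$\|\mathcal Av\|\le\frac{\lambda}{\lambda+\delta}\,\|v\|. \tag{4.1}$$

The *threshold strategy* with level $y\ge x^*$ raises the capital to $y$ whenever it is below $y$, and pays nothing otherwise. It is admissible, and we denote its cost by $V_y$. It pays at most $y$ at each of the times $\tau_0,\tau_1,\dots$ and nothing in between, so $V_y\le y(1+\lambda/\delta)$. Conditioning on the first loss shows that $V_y$ solves

$$v(x)=[y-x]^++\mathcal Av(x\vee y),\qquad x\ge0, \tag{4.2}$$

where $x\vee y=\max\{x,y\}$. By (4.1), this equation has no other bounded Borel solution.

Let $\mathcal K$ be the set of continuous convex functions $v:[0,\infty)\to[0,\infty)$ that vanish at infinity. Such functions are non-increasing and bounded. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.1.** *If $v\in\mathcal K$, then $B=\mathcal Av$ is continuous, convex and non-negative on $[x^*,\infty)$, and vanishes at infinity. On $(x^*,\infty)$ it is continuously differentiable and satisfies*

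$$fB'-(\lambda+\delta)B+\lambda\mathcal Jv=0. \tag{4.3}$$

**Lemma 4.2.** *There exist $U\in\mathcal K$ and a minimiser $y^\star$ of $y\mapsto y+\mathcal AU(y)$ on $[x^*,\infty)$ such that $U$ solves (4.2) with $y=y^\star$.*

**Theorem 4.1.** *In the model of Section 2, there is a level $y^\star\ge x^*$ such that $V=V_{y^\star}$ on $[0,\infty)$. The function $V$ belongs to $\mathcal K$, is Lipschitz, and is a continuously differentiable solution of (3.1) on $(x^*,\infty)$. It is the largest bounded viscosity supersolution of (3.1).*

*Proof.* Take $U$ and $y^\star$ from Lemma 4.2, and put $B=\mathcal AU$. Uniqueness in (4.2) gives $U=V_{y^\star}$. The function $U$ has slope $-1$ on $[0,y^\star]$, so it agrees with the extension convention of Section 3. Being also convex and non-increasing, it is Lipschitz.

The convex function $y+B(y)$ is minimal at $y^\star$. On $(y^\star,\infty)$ we have $U=B$, so $1+U'\ge0$ there, and $\mathcal L(U)=0$ by (4.3).

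If $y^\star>x^*$, then $B'(y^\star)=-1$, so $U$ is continuously differentiable across $y^\star$. For $x^*<x\le y^\star$ we have $U'(x)=-1\ge B'(x)$ and $U(x)=y^\star+B(y^\star)-x\le B(x)$. Hence, by (4.3),

$$\mathcal L(U)=f\cdot(U'-B')+(\lambda+\delta)(B-U)\ge0\qquad\text{on }(x^*,y^\star].$$

Thus $U$ solves (3.1) classically on $(x^*,\infty)$.

If $\varphi$ is a test function for $U$ at $x$ as in Definition 3.1, then $\varphi'(x)=U'(x)$ and $\mathcal J\varphi(x)\ge\mathcal JU(x)$. So $U$ is a bounded viscosity supersolution. Proposition 3.1 now gives $U\le V\le V_{y^\star}=U$, and also the last assertion. ∎

**Remark 4.1.** Theorem 4.1 contains the characterisation of $V$ in Proposition 3.3 of Azcue et al. (2025), and obtains it without the dynamic programming principle. It does not say whether $y^\star$ is strictly greater than $x^*$.

**Remark 4.2.** In Section 7 of Azcue et al. (2025), a fixed microinsurance cover whose premium rate is below the income generation rate changes only $r$, $x^*$ and $G_Z$. The new $r$ and $x^*$ are positive, and the remaining proportion of capital lies in $(0,1]$. Theorems 3.1 and 4.1 therefore apply to those models too.

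## 5 Conclusion

The verification theorem for optimal cash transfers follows from an integrated form of the HJB inequality, Lebesgue's inequality and the compensation formula, and it holds for every bounded continuous supersolution. The proof relies on growth and transfers moving a one-dimensional state in the same direction between losses. It would not apply as it stands to a model with a diffusion term.

The optimality of a threshold strategy uses, in addition, that growth above the poverty line is affine in the capital. Whether thresholds remain optimal under non-linear growth, or when the insurance cover depends on wealth, is not addressed here.

## Appendices

### A Mathematical Proofs

#### A.1 Proof of Lemma 3.1

Suppose that $D(y)=u(y)-\int_a^yg(\xi)\,d\xi$ satisfies $D(b)<D(a)$. By continuity, $D(c)>D(b)$ for some $c\in(a,b)$. For small $\eta>0$, the function $D(y)-\eta/(y-a)$ is still larger at $c$ than at $b$, and it tends to $-\infty$ as $y\downarrow a$. It therefore attains its maximum $k$ over $(a,b]$ at some $x\in(a,b)$. The function

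$$\psi(y)=k+\int_a^yg(\xi)\,d\xi+\frac{\eta}{y-a}$$

is continuously differentiable on $(a,b)$ and satisfies

$$\psi\ge u\ \text{ on }(a,b),\qquad\psi(x)=u(x),\qquad\psi'(x)<g(x).$$

We complete $\psi$ to a test function. Given $\varepsilon>0$, choose any $v\in C^1[x^*,\infty)$ with $u\le v\le u+\varepsilon$. Since $u$ is continuous, one is obtained by patching constants with a partition of unity. Choose also a $C^1$ function $\chi$ with values in $[0,1]$, equal to one near $x$, and supported in a compact subinterval of $(a,b)$ on which $\psi\le u+\varepsilon$.

Then $\varphi=\chi\psi+(1-\chi)v$ coincides with $\psi$ near $x$. It satisfies $u\le\varphi\le u+\varepsilon$ on $[x^*,\infty)$, and hence on $[0,\infty)$. Definition 3.1 gives

$$\psi'(x)\ge-1\qquad\text{and}\qquad0\le\mathcal L(\varphi)(x)\le f(x)\psi'(x)-H(x)+\lambda\varepsilon.$$

Neither $x$ nor $\psi$ depends on $\varepsilon$, so $\psi'(x)\ge g(x)$, a contradiction. This proves the inequality.

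Since $g\ge-1$, the continuous function $w$ is non-decreasing on $[x^*,\infty)$. It is constant on $[0,x^*]$. ∎

#### A.2 Proof of Lemma 4.1

For fixed $\tau_1$ and $Z_1>0$, the argument of $v$ in the definition of $\mathcal Av$ is affine in $x$ and tends to infinity with $x$. So $B$ is convex and non-negative, and by dominated convergence it is continuous and vanishes at infinity.

Let $\kappa=(\lambda+\delta)/r$ and $x>x^*$. The substitution $y=x^*+(x-x^*)e^{rt}$ gives

$$B(x)=\lambda\int_0^\infty e^{-(\lambda+\delta)t}\,\mathcal Jv\big(x^*+(x-x^*)e^{rt}\big)\,dt=\frac\lambda r\,(x-x^*)^\kappa\int_x^\infty\frac{\mathcal Jv(y)}{(y-x^*)^{\kappa+1}}\,dy.$$

Since $\mathcal Jv$ is bounded and continuous, the last expression is continuously differentiable. Differentiating it yields (4.3). ∎

#### A.3 Proof of Lemma 4.2

For $v\in\mathcal K$, let $\Gamma_v(y)=y+\mathcal Av(y)$ and

$$\mathcal Tv(x)=\min_{y\ge x\vee x^*}\Gamma_v(y)-x,\qquad x\ge0.$$

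By Lemma 4.1, $\Gamma_v$ is continuous and convex on $[x^*,\infty)$ and tends to infinity. It therefore has a minimiser $y_v$ and is non-decreasing on $[y_v,\infty)$. Hence

$$\mathcal Tv(x)=\Gamma_v(x\vee y_v)-x=[y_v-x]^++\mathcal Av(x\vee y_v). \tag{A.1}$$

The middle expression is continuous and convex in $x$. The last is non-negative and vanishes at infinity. Thus $\mathcal T$ maps $\mathcal K$ into itself.

The set $\mathcal K$ is non-empty and complete in the supremum norm, and by (4.1),

$$\|\mathcal Tv_1-\mathcal Tv_2\|\le\|\mathcal Av_1-\mathcal Av_2\|\le\frac{\lambda}{\lambda+\delta}\,\|v_1-v_2\|.$$

Banach's fixed point theorem gives $U\in\mathcal K$ with $\mathcal TU=U$. Taking $y^\star=y_U$ in (A.1) proves the lemma. ∎
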